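\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[UKenglish]{babel}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\OPT}{\operatorname{OPT}_{\mathrm{on}}}
\newcommand{\err}{\mathcal E}
\newcommand{\hist}{\mathcal H}
\newcommand{\cL}{\mathcal L}

\title{\bfseries Forecast-Free Online Matching in Growing Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how much a forecast is worth for irrevocable matching in a tree that grows by affine attachment with nonnegative, arbitrarily time-varying degree reinforcement. Consider the rule that accepts a feasible edge exactly when fewer than half of the current vertices are matched. It uses neither the attachment schedule nor the horizon. Up to a square-root term, it obtains $3/4$ of the value of an online oracle that knows both. No randomised policy without the horizon has a larger ratio, and the ratio of Greedy is exactly $2/3$. Under an arbitrary exogenous law, the additional loss is at most a constant times the cumulative total-variation error of the best affine forecast. The proof rests on an upper bound for the oracle that holds for every schedule. We also compare with the offline maximum matching, assuming only that at time $t$ all leaves have a common attachment probability at most $\lambda/t$, where $\lambda\geq1$. Greedy then has ratio $(1+\lambda)/(1+2\lambda)$. This is optimal, even among policies that know the law and the horizon, if and only if $\lambda\leq1+\sqrt2$.
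\end{abstract}

\section{Introduction}

When a tree grows by leaf attachments, an online matching policy has one reason to reject a feasible edge: each endpoint might later be matched to a child of its own. Whether this happens depends on how the tree will grow and for how long. \citet{gw} give the optimal policy for an \emph{affine forecast} $Q$. Such a forecast specifies the horizon $n$ and, for every step, a parent distribution that is affine and nondecreasing in the degree. If the true law is $P$, their policy falls short of the online optimum $\OPT(P)$ by at most twice
\begin{equation}\label{eq:error}
 \err_n(P,Q)=\sum_{t=2}^{n-1}\E_P\,
 \TV\bigl(P_t(\cdot\mid\hist_t),Q_t(\cdot\mid T_t)\bigr),
\end{equation}
where $T_t$ is the tree and $\hist_t$ its history at time $t$.

An affine schedule may change at any step, so its future cannot be learned from its past. We ask what can be guaranteed with no forecast at all, knowing only that the reinforcement is affine and nonnegative.

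The natural candidate is Greedy, which accepts every feasible edge. It is within three per cent of the oracle in all the constant-parameter examples of \citet[Table~1]{gw}. On a time-varying schedule, however, it can lose a third of the oracle's value. An optimal rule instead keeps half of the vertices unmatched, without looking at any degree.

\subsection{Main results}
Write $M_n$ for the final matching. We prove three results.
\begin{enumerate}
\item \emph{A guarantee without a forecast.} For every exogenous law $P$ and every horizon, the rule that accepts a feasible edge when fewer than half of the vertices are matched satisfies
\[
 \E_P|M_n|\geq\tfrac34\OPT(P)-13\inf_{Q\text{ affine}}\err_n(P,Q)
 -O\bigl(\sqrt{\OPT(P)}\bigr).
\]
The implied constant is absolute (Theorem~\ref{thm:cap}).
\item \emph{Sharpness and the exact trade-off.} A randomised policy that does not know the horizon cannot exceed $3/4$ on affine laws, even if it knows the schedule. More generally, for $1/4\leq\kappa\leq1/3$, the best ratio compatible with collecting $\kappa$ edges per vertex under uniform attachment is $1-\kappa$. Greedy has ratio exactly $2/3$ (Section~\ref{sec:sharp}).
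\item \emph{A threshold for the offline benchmark.} Suppose that all leaves have the same conditional attachment probability, at most $\lambda/t$, and that the remaining probability is distributed arbitrarily. Greedy has ratio $(1+\lambda)/(1+2\lambda)$ against the expected maximum matching. This is best possible exactly when $\lambda\leq1+\sqrt2$ (Theorem~\ref{thm:offline}). The case $\lambda=1$ gives $2/3$ for every attachment rule that is nondecreasing in the degree.
\end{enumerate}

\subsection{Structure of the argument}
Section~\ref{sec:model} writes the size of a matching as the number of internal vertices minus two losses. One loss comes from accepting too much and the other from rejecting too much. Section~\ref{sec:oracle} contains the main estimate, a lower bound on their sum for every policy and every affine schedule. Section~\ref{sec:cap} applies it at the last time at which our rule is at its cap. Sections~\ref{sec:sharp} and~\ref{sec:offline} use the same decomposition for the impossibility results and the offline comparison.

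\subsection{Related work}
The model, the oracle benchmark and the error \eqref{eq:error} are due to \citet{gw}. Their guarantees require the horizon, together with either a forecast or a constant mixture parameter. They leave the offline comparison untreated. We use one of their inequalities, stated in \eqref{eq:gw}, and their method of charging a one-step bias to the total-variation error.

For adversarial edge arrivals on forests, \citet{bst} obtained the competitive ratio $5/9$. \citet{bosek} improved it to $4/7$ and proved that this is optimal, even on growing trees. To our knowledge, $4/7$ was also the best forecast-free guarantee for general affine laws, against either benchmark. Our hard instances borrow a device from such adversarial bounds: they combine guarantees on prefixes with the addition of pendant edges. The random choice between two matchings in Section~\ref{sec:offline} is in the spirit of \citet{bst}. The ratio $2/3$ of \citet{jz} for growing trees requires free disposal, which we do not allow.

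\citet{acan} analyse Greedy under fixed uniform and preferential attachment rules. For fixed rules, the size of a maximum matching is studied by \citet{fuchs} and \citet{janson}. Our estimates must instead hold uniformly over schedules. Approximation of the online optimum is studied for bipartite matching by \citet{ppsw}, and unknown horizons in resource allocation by \citet{bkk}. The trade-off in our second result is one between consistency and robustness, in the sense of \citet{lv}.

\section{Model and loss decomposition}\label{sec:model}

The tree $T_2$ is a single seed edge, offered at time $2$. In \emph{step} $t$, for $2\leq t<n$, vertex $t+1$ becomes a child of a parent in $T_t$. The new edge is feasible if the parent is unmatched, and it is accepted or rejected at once and for good. The growth law is exogenous, meaning that it does not depend on these decisions. We assume $n\geq3$ and write $m_t=|M_t|$ and $\Delta X_t=X_{t+1}-X_t$.

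The oracle value $\OPT(P)$ is the largest $\E_Pm_n$ over nonanticipating randomised policies that know $P$ and $n$. The size of a maximum matching of $T_n$ is $\nu_n$. A policy is \emph{horizon-free} if its decisions do not depend on $n$. It has \emph{oracle ratio} $c$ on a class of laws if
\[
 \E_Pm_n\geq c\,\OPT(P)-f(\OPT(P))
\]
for all laws and horizons in the class, with a single nondecreasing function $f(z)=o(z)$. The \emph{offline ratio} is defined with $\E_P\nu_n$ in place of $\OPT(P)$. Before Section~\ref{sec:offline}, the letter $C$ and the notation $O(\cdot)$ involve only absolute constants.

\begin{definition}[Affine law]
Let $k_t(v)$ be the degree of $v$ in $T_t$ minus one. A law $Q$ is affine if there are deterministic $\alpha_t,\beta_t\geq0$ with
\[
 Q_t(v\mid T_t)=\alpha_t+\beta_tk_t(v),\qquad t\alpha_t+(t-2)\beta_t=1.
\]
The coefficient $\beta_2$ plays no role, and we set it to zero.
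\end{definition}

This is Definition~2.1 of \citet{gw} in different coordinates. It implies
\begin{equation}\label{eq:coeff}
 \alpha_2=\frac12,\qquad \alpha_t\leq\frac1t,\qquad \beta_t\leq\frac3t,\qquad
 \alpha_t+\beta_t=\frac{1+2\beta_t}{t}.
\end{equation}
Their Theorem~3.2 shows that, for every exogenous $P$ and every affine $Q$,
\begin{equation}\label{eq:gw}
 \OPT(P)\leq\OPT(Q)+\err_n(P,Q).
\end{equation}

A vertex is \emph{internal} if it is not a leaf. Let $I_t$ count the internal vertices and $L_t=t-I_t$ the leaves. The unmatched internal vertices form the \emph{reserve}, whose size is $R_t$. Let $K_t$ count the matched leaves, and put $B_t=m_t-K_t$. For $t\geq3$, $B_t$ is the number of accepted edges with two internal endpoints. At time $2$ it is $0$ or $-1$.

\begin{proposition}[Loss decomposition]\label{prop:loss}
For every policy,
\begin{equation}\label{eq:loss}
 m_t=I_t-B_t-R_t.
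\end{equation}
Moreover, $\Delta I_t$ indicates that the parent is a leaf, and $\Delta B_t$ indicates that it is a matched leaf. If each leaf is chosen with probability $\alpha_t$, their conditional means are, respectively,
\begin{equation}\label{eq:drift}
 \alpha_t(t-I_t)\qquad\text{and}\qquad
 \alpha_t(m_t-B_t)=\alpha_t(I_t-R_t-2B_t).
\end{equation}
Greedy has $R_t=0$ throughout, and
\begin{equation}\label{eq:compare}
 \nu_n\leq I_n\leq2\nu_n,\qquad \E_PI_n\leq2\OPT(P).
\end{equation}
\end{proposition}

\begin{proof}
Counting matched vertices gives $2m_t=I_t-R_t+K_t$, which is \eqref{eq:loss}. An acceptance increases both $m_t$ and $K_t$ by one. Otherwise $K_t$ changes only when a matched leaf receives a child. This proves the statements about increments. Under Greedy, every vertex that has received a child is matched, so $R_n=0$ and $I_n\leq2m_n$. Finally, the internal vertices cover all edges when $n\geq3$.
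\end{proof}

For an affine law $Q$, write $i_t=\E_QI_t$. Then
\begin{equation}\label{eq:i}
 i_2=0,\qquad i_{t+1}=(1-\alpha_t)i_t+\alpha_tt.
\end{equation}

\begin{lemma}[Degree tails]\label{lem:tails}
For every affine law and every integer $k\geq1$,
\[
 N_t(k):=\E_Q\#\{v:k_t(v)\geq k\}\leq1+\frac{t-2}{2k}.
\]
In particular, $i_t\leq t/2$.
\end{lemma}

\begin{proof}
Use induction on $t$, starting from $N_2(k)=0$. For $k=1$, \eqref{eq:i} gives $i_{t+1}\leq(1+\alpha_t)t/2\leq(t+1)/2$. For $k\geq t$ we have $N_{t+1}(k)=0$. For $2\leq k<t$, put $\rho=\alpha_t+(k-1)\beta_t\leq(k-1)/(t-2)\leq1$. Then
\[
 N_{t+1}(k)=(1-\rho)N_t(k)+\rho N_t(k-1)
 \leq1+\frac{t-2}{2k}+\frac{\rho(t-2)}{2k(k-1)}\leq1+\frac{t-1}{2k}.\qedhere
\]
\end{proof}

For a sequence $\eta=(\eta_t)_{2\leq t<n}$, define $Z(\eta)=\max_{a\leq b}|\sum_{t=a}^b\eta_t|$.

\begin{lemma}[Weighted fluctuations]\label{lem:noise}
If $0\leq w_a\leq\dots\leq w_b\leq1$, then $|\sum_{t=a}^bw_t\eta_t|\leq Z(\eta)$. Consequently, if $z\geq0$, $\rho_t\in[0,1]$, and $X_{t+1}\leq(1-\rho_t)X_t+\rho_tz+\eta_t$ for $a\leq t<b$, then
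\begin{equation}\label{eq:unroll}
 X_b\leq X_a\prod_{t=a}^{b-1}(1-\rho_t)+z+Z(\eta).
\end{equation}
If the $\eta_t$ are martingale differences, then $\E Z(\eta)\leq4(\E\sum_t\eta_t^2)^{1/2}$.
\end{lemma}

\begin{proof}
With $w_{a-1}=0$, the weighted sum equals $\sum_{j=a}^b(w_j-w_{j-1})\sum_{t=j}^b\eta_t$. For \eqref{eq:unroll}, iterate the recursion. The resulting weights $w_t=\prod_{t<j<b}(1-\rho_j)$ are nondecreasing and satisfy $\sum_tw_t\rho_t\leq1$. The last claim follows from Doob's $L^2$ inequality.
\end{proof}

The first two statements are pathwise. They remain valid when $a$, $z$ or the weights depend on the whole history.

\section{An upper bound for the oracle}\label{sec:oracle}

The next theorem shows that an excess of $i_s$ over $s/3$ forces a loss on every policy, and that later growth reduces this loss by a factor of at most $n/s$.

\begin{theorem}[Persistent loss]\label{thm:oracle}
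For every affine law $Q$ and all $2\leq s\leq n$,
\begin{equation}\label{eq:oracle}
 i_n-\OPT(Q)\geq\frac sn\Bigl(i_s-\frac s3\Bigr)-C\sqrt s.
\end{equation}
\end{theorem}

The case $s=n$ gives $\OPT(Q)\leq n/3+C\sqrt n$. Greedy collects $n/3$ edges in expectation under uniform attachment. To leading order, uniform attachment is therefore the most favourable affine law.

\subsection{An integral inequality}

In the proof, the schedule before time $s$ is represented by a function $g$, and the reinforcement after time $s$ by a number $y$. The following lemma handles all choices of both.

\begin{lemma}\label{lem:integral}
Let $0<y<1$ and $p=1-y$. For $x\in[p,1)$, let $\ell=\ell(x)\geq1$ be the integer with $y^{\ell+1}<1-x\leq y^\ell$. Every measurable $g:[p,1)\to[0,1]$ satisfies
\begin{equation}\label{eq:integral}
 \int_p^1\Bigl[\Bigl(\frac32x^2-px\Bigr)g(x)
   -\frac{\ell}{2(\ell+1)}x^2g(x)^3\Bigr]dx\leq\frac y3.
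\end{equation}
\end{lemma}

\begin{proof}
Put $u=x-2p/3>0$. Maximising over $g\geq0$ and using $\sqrt z\leq(1+z)/2$ bounds the integrand by
\[
 xu\sqrt{\Bigl(1+\frac1\ell\Bigr)\frac ux}
 \leq xu+\Bigl(\frac{u^2}{2\ell}-\frac{pu}3\Bigr).
\]
Since $\int_p^1xu\,dx=y/3$, it suffices to show that the last bracket has nonpositive integral.

The index $\ell$ is constant on $J_\ell=[1-y^\ell,1-y^{\ell+1})$. This interval has length $py^\ell$, and the value of $u$ at its midpoint is
\[
 u_\ell=\frac{1+2y}3-\frac{1+y}2y^\ell.
\]
As $u>0$ on $J_\ell$, we have $u_\ell\geq py^\ell/2$. Hence
\[
 \int_{J_\ell}u\,dx=py^\ell u_\ell,\qquad
 \int_{J_\ell}u^2\,dx=py^\ell\Bigl(u_\ell^2+\frac{p^2y^{2\ell}}{12}\Bigr)
 \leq py^\ell u_\ell\Bigl(u_\ell+\frac p6\Bigr).
\]
Furthermore,
\[
 u_\ell+\frac p6=\frac{(1+y)(1-y^\ell)}2
 =\frac p2\sum_{j=0}^{\ell-1}(y^j+y^{\ell-j})\leq\frac{p\ell}2(1+y^\ell).
\]
The integral of the bracket over $J_\ell$ is therefore at most $p^2y^\ell u_\ell(3y^\ell-1)/12$. Summing the geometric series gives
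\begin{align*}
 \sum_{\ell\geq1}y^\ell u_\ell(3y^\ell-1)
 &=\frac{1+2y}3\Bigl(\frac{3y^2}{1-y^2}-\frac y{1-y}\Bigr)
  -\frac{1+y}2\Bigl(\frac{3y^3}{1-y^3}-\frac{y^2}{1-y^2}\Bigr)\\
 &=-\frac{y(2+y-2y^2+2y^3)}{6(1+y)(1+y+y^2)}<0.\qedhere
\end{align*}
\end{proof}

\subsection{Charging the two losses}

At each time before $s$, we charge the matched internal vertices to $B_n$ and the unmatched ones to $R_n$. The total charge has a lower bound that does not depend on the policy.

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
The case $s=2$ follows from \eqref{eq:compare}. Let $s\geq3$ and fix any policy. By \eqref{eq:loss}, we need a lower bound on $\E(B_n+R_n)$.

\emph{A change of time.} For $2\leq t\leq s$, define
\[
 x_t=\prod_{j=t}^{s-1}(1-\alpha_j),\quad g_t=\prod_{j=t}^{s-1}e^{-\beta_j},\qquad
 \xi=\prod_{j=s}^{n-1}(1-\alpha_j),\quad y_0=\prod_{j=s}^{n-1}e^{-\beta_j}.
\]
Thus $x_s=1$ and $x_{t+1}-x_t=\alpha_tx_{t+1}\leq1/t$. For $x\in[x_t,x_{t+1})$ put $t(x)=t$ and $g(x)=g_t$. For $0\leq x<x_2$ put $t(x)=2$ and $g(x)=0$. By \eqref{eq:coeff}, $(1-\alpha_j)e^{-\beta_j}=\frac j{j+1}e^{O(1/j^2)}$. Hence $x_tg_t=\frac ts e^{O(1/t)}$, and
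\begin{equation}\label{eq:clock}
 t(x)=sxg(x)+O(1),\qquad \xi y_0=\frac sn\,e^{O(1/s)}.
\end{equation}
Multiplying \eqref{eq:i} by $x_{t+1}$ gives $x_{t+1}i_{t+1}=x_ti_t+(x_{t+1}-x_t)t$. Summation and \eqref{eq:clock} yield
\begin{equation}\label{eq:i-int}
 x\,i_{t(x)}=s\int_0^xzg(z)\,dz+O(1),\qquad
 i_s=s\int_0^1zg(z)\,dz+O(1).
\end{equation}
Fix $0<y<y_0$, and take $p$ and $\ell(x)$ from Lemma~\ref{lem:integral}. No constant below depends on $y$.

\emph{Matched internal vertices.} By \eqref{eq:drift} and $\alpha_2=1/2$,
\[
 \E B_s=\sum_{t=2}^{s-1}\E(I_t-R_t)\,\alpha_t\prod_{j=t+1}^{s-1}(1-2\alpha_j).
\]
Since $1-2\alpha_j\geq(1-\alpha_j)^2(1-(j-1)^{-2})$, the product is at least $(1-1/t)x_{t+1}^2$. Also $\alpha_tx_{t+1}^2\geq\int_{x_t}^{x_{t+1}}x\,dx$. Using $B_n\geq B_s$ and $0\leq I_t-R_t\leq t$, we obtain
\begin{equation}\label{eq:B}
 \E B_n\geq\int_0^1x\,\E\bigl(I_{t(x)}-R_{t(x)}\bigr)\,dx-1.
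\end{equation}

\emph{Unmatched internal vertices.} For $1\leq k\leq j-2$, the inequality $e^z\geq1+z$ gives
\[
 \frac{1-\alpha_j-k\beta_j}{(1-\alpha_j)e^{-k\beta_j}}
 \geq1-\frac{k\beta_j(\alpha_j+k\beta_j)}{1-\alpha_j}
 \geq\max\Bigl\{0,1-\frac{Ck^2}{j^2}\Bigr\}.
\]
The product of these ratios over $t\leq j<n$ is at least $\max\{0,1-Ck^2/t\}$, and hence at least $1-Ck/\sqrt t$. Conditionally on the tree and the matching at time $t\leq s$, a vertex with $k_t(v)=k\geq1$ therefore receives no further child with probability
\begin{equation}\label{eq:nochild}
 \prod_{j=t}^{n-1}(1-\alpha_j-k\beta_j)
 \geq\xi y^k\Bigl(x_tg_t^k-\frac{Ck}{\sqrt t}\Bigr).
\end{equation}

For $x\in[p,1)$, let $V(x)$ be the set of vertices of $T_{t(x)}$ with $1\leq k_{t(x)}(v)\leq\ell(x)$. Let $V_0(x)$ consist of those that are unmatched at time $t(x)$. Pathwise,
\[
 R_n\geq\int_p^1\sum_{v\in V_0(x)}y^{-k_{t(x)}(v)}\,
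 \mathbf 1\{v\text{ receives no child after time }t(x)\}\,dx.
\]
Indeed, a vertex that contributes at some $x$ belongs to the final reserve and has $k_{t(x)}(v)=k_n(v)$. It can contribute only when $1-x\leq y^{k_n(v)}$, so its total contribution is at most one. Take expectations and use \eqref{eq:nochild}, $x_{t(x)}\geq x-1/t(x)$, and $\sum_vk_t(v)\leq t\leq s$. This gives
\begin{equation}\label{eq:R}
 \E R_n\geq\xi\int_p^1x\,\E\sum_{v\in V_0(x)}g(x)^{k_{t(x)}(v)}\,dx-C\sqrt s.
\end{equation}

\emph{The sum of the charges.} The vertices of $V(x)\setminus V_0(x)$ are counted in \eqref{eq:B}. Since $\xi\leq1$ and $g\leq1$, adding \eqref{eq:B} and \eqref{eq:R} gives
\begin{equation}\label{eq:sum}
 \E(B_n+R_n)\geq\xi\Lambda-C\sqrt s,\qquad
 \Lambda=\int_p^1x\,\E\sum_{v\in V(x)}g(x)^{k_{t(x)}(v)}\,dx.
\end{equation}
Abbreviate $t=t(x)$, $g=g(x)$ and $\ell=\ell(x)$. For $k\geq1$ we have $1-g^k\leq(1-g)(1-g+gk)$. As $i_t\leq t/2$, the expected sum of $1-g^{k_t(v)}$ over the internal vertices is at most $(1-g^2)t/2$. Each internal vertex outside $V(x)$ has $g^{k_t(v)}\leq g^2$. By Lemma~\ref{lem:tails}, their expected number is at most $1+t/(2(\ell+1))$. Thus
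\[
 \E\sum_{v\in V(x)}g^{k_t(v)}\geq i_t-\frac t2+\frac{\ell}{2(\ell+1)}\,tg^2-1.
\]
Insert \eqref{eq:clock} and \eqref{eq:i-int}, and use
\[
 \int_p^1\!\int_0^xzg(z)\,dz\,dx=y\int_0^1zg(z)\,dz-\int_p^1x(x-p)g(x)\,dx.
\]
The result is $\Lambda\geq yi_s-sJ-C$, where $J$ is the integral in \eqref{eq:integral}. Lemma~\ref{lem:integral} gives $\Lambda\geq y(i_s-s/3)-C$. Substitute this in \eqref{eq:sum} and let $y\uparrow y_0$. By \eqref{eq:clock}, replacing $\xi y_0$ by $s/n$ costs $O(1)$.
\end{proof}

\section{Matching without a forecast}\label{sec:cap}

For $1/4\leq\kappa\leq1/3$, the \emph{capped policy} $\pi^\kappa$ accepts the seed. In step $t$ it accepts a feasible edge exactly when $m_t<\kappa t$. In particular, $m_t\leq\kappa t+1$ at all times. The policy is deterministic and horizon-free, and takes $O(1)$ work per arrival. The rule in the introduction is $\pi^{1/4}$.

\begin{theorem}[Guarantee of the capped policy]\label{thm:cap}
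For every exogenous law $P$, every affine law $Q$ and every $\kappa\in[1/4,1/3]$, the policy $\pi^\kappa$ satisfies
\begin{equation}\label{eq:cap}
 \E_Pm_n\geq(1-\kappa)\OPT(P)-13\,\err_n(P,Q)-C\sqrt{\OPT(P)}.
\end{equation}
Under uniform attachment it also satisfies $\E m_n\geq\kappa n-C\sqrt n$.
\end{theorem}

\begin{proof}
Run the policy under $P$. For $X\in\{I,B,m\}$, the increment $\Delta X_t$ is a $\{0,1\}$-valued function of the next parent. Let $\eta_t^X$ be this increment minus its mean under $Q_t(\cdot\mid T_t)$, and put
\[
 Z=Z(\eta^I)+Z(\eta^B)+Z(\eta^m).
\]
Each $\eta_t^X$ is a $P$-martingale difference plus a bias of absolute value at most $\TV(P_t,Q_t)$. By \eqref{eq:compare}, the variances of the martingale differences sum to at most $\E_P\sum_t\Delta X_t\leq2\OPT(P)$. Lemma~\ref{lem:noise} gives
\begin{equation}\label{eq:Z}
 \E_PZ\leq3\err_n(P,Q)+C\sqrt{\OPT(P)}.
\end{equation}

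We now argue pathwise. From \eqref{eq:drift} and \eqref{eq:i}, $I_{t+1}-i_{t+1}=(1-\alpha_t)(I_t-i_t)+\eta_t^I$. Similarly, $S_t=\kappa I_t-B_t$ satisfies $S_2=1$ and
\begin{equation}\label{eq:S}
 S_{t+1}=(1-\alpha_t)S_t+\alpha_t(\kappa t-m_t)+\kappa\eta_t^I-\eta_t^B.
\end{equation}
Since $\kappa t-m_t\geq-1$, \eqref{eq:unroll} shows that, for all $t$,
\begin{equation}\label{eq:path}
 |I_t-i_t|\leq Z,\qquad S_t\geq-1-Z.
\end{equation}
Thus the cap keeps the loss $B_t$ below $\kappa I_t$, up to fluctuations. To control the reserve, consider
\[
 U_t=(1-\kappa)I_t-m_t=R_t-S_t.
\]

Suppose that $m_t<\kappa t$. The policy accepts every feasible edge in step $t$, so no vertex enters the reserve. Under $Q_t$, each reserve vertex is chosen with probability at least $\alpha_t+\beta_t\geq1/t$. By \eqref{eq:S}, the $Q_t$-mean of $\Delta U_t$ is therefore at most
\[
 -\frac{R_t}t+\alpha_tS_t=-\frac{U_t}t-\Bigl(\frac1t-\alpha_t\Bigr)S_t.
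\]
Using \eqref{eq:path} and $0\leq\alpha_t\leq1/t$, we obtain
\begin{equation}\label{eq:U}
 U_{t+1}\leq\Bigl(1-\frac1t\Bigr)U_t+\frac{1+Z}t+(1-\kappa)\eta_t^I-\eta_t^m.
\end{equation}

Let $\sigma$ be the last time in $[2,n]$ with $m_\sigma\geq\kappa\sigma$. It exists because the seed is accepted. We claim that
\begin{equation}\label{eq:decay}
 U_n\leq\frac\sigma nU_\sigma+2Z+3.
\end{equation}
This is immediate if $\sigma=n$. Otherwise \eqref{eq:U} holds for $\sigma<t<n$, and \eqref{eq:unroll} gives $U_n\leq\frac{\sigma}{n-1}U_{\sigma+1}+2Z+1$. The claim follows from $U_{\sigma+1}\leq U_\sigma+1$ and $|U_\sigma|\leq\sigma$.

Because $\kappa\geq1/4$, we have $m_\sigma\geq(1-\kappa)\sigma/3$. Hence $U_\sigma\leq(1-\kappa)(i_\sigma-\sigma/3)+Z$. Theorem~\ref{thm:oracle} is a deterministic inequality for every $s$, so it can be evaluated at $s=\sigma$. Together with \eqref{eq:decay}, it gives
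\[
 U_n\leq(1-\kappa)\bigl(i_n-\OPT(Q)\bigr)+3Z+C\sqrt\sigma.
\]
Since $I_n\geq i_n-Z$ and $\sigma\leq4m_n$, we conclude that
\[
 m_n\geq(1-\kappa)\OPT(Q)-4Z-C\sqrt{m_n}.
\]
Taking expectations and using \eqref{eq:Z}, \eqref{eq:gw} and $\E_Pm_n\leq\OPT(P)$ proves \eqref{eq:cap}.

For the last assertion, let $P=Q$ be uniform attachment. When $m_t<\kappa t$, the conditional probability of acceptance is $1-2m_t/t\geq1-2\kappa\geq\kappa$. Summing the increments after $\sigma$ gives $m_n\geq\kappa(n-1)-Z$.
\end{proof}

The law $Q$ appears only in the analysis. We may therefore take the infimum over $Q$ in \eqref{eq:cap}, although the policy never estimates a forecast.

\section{Sharpness for affine laws}\label{sec:sharp}

A schedule with one change suffices. For $h\geq3$, let $Q^h$ be uniform attachment in the steps $t<h$, and let $\alpha_t=0$ and $\beta_t=1/(t-2)$ for $t\geq h$. After time $h$, only the existing internal vertices receive children.

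Solving \eqref{eq:i} gives $i_h=h/2-1/(h-1)$. At horizon $n=h^2$, the oracle can reject all edges through time $h$ and then use Greedy. An internal vertex stays unmatched with probability at most $\prod_{t=h}^{n-1}(1-1/t)\leq1/h$. With \eqref{eq:compare}, this shows that
\begin{equation}\label{eq:switch}
 h/2-1\leq\OPT(Q^h)\leq h/2\qquad(n=h^2).
\end{equation}
Under uniform attachment, Greedy satisfies $m_3=1$ and $\E m_{t+1}=(1-2/t)\E m_t+1$. Its value at every horizon $3\leq t\leq h$ is thus $t/3$.

\begin{theorem}[The optimal ratio and trade-off]\label{thm:sharp}
Suppose that a randomised horizon-free policy has oracle ratio $c$ on affine laws.
\begin{enumerate}
\item If it is not given the schedule and satisfies $\E m_t\geq\kappa t-o(t)$ under uniform attachment, then $c\leq1-\kappa$.
\item We have $c\leq3/4$, even if it is given the infinite schedule $(\alpha_t,\beta_t)_{t\geq2}$.
\end{enumerate}
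\end{theorem}

\begin{proof}
Run the policy under $Q^h$. For $t<h$, \eqref{eq:drift} reads $t\,\E B_{t+1}=(t-1)\E B_t+\E m_t$. For $n\geq h$, \eqref{eq:loss} gives $m_n\leq I_h-B_h$. Since $B_2\geq-1$,
\begin{equation}\label{eq:prefix}
 \E m_n\leq\frac h2+1-\frac1{h-1}\sum_{t=2}^{h-1}\E m_t.
\end{equation}
In the first case, the right-hand side is at most $(1-\kappa)h/2+o(h)$. Compare with \eqref{eq:switch} and let $h\to\infty$. In the second case, the guarantee at the horizons $t\leq h$ gives $\E m_t\geq ct/3-o(t)$, uniformly in $h$. The same comparison yields $c\leq1-c/3$.
\end{proof}

By Theorem~\ref{thm:cap}, the capped policies attain both bounds for $1/4\leq\kappa\leq1/3$. Larger $\kappa$ is impossible by Theorem~\ref{thm:oracle}.

\begin{proposition}[The exact ratio of Greedy]\label{prop:greedy}
For every affine law, Greedy satisfies $\E_Qm_n\geq\frac23\E_Q\nu_n\geq\frac23\OPT(Q)$. Its oracle ratio on affine laws is no larger than $2/3$.
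\end{proposition}

\begin{proof}
We show by induction that $\E B_t\leq i_t/3$, starting from $B_2=-1$. By \eqref{eq:drift}, \eqref{eq:i} and $i_t\leq t/2$,
\[
 \E B_{t+1}=(1-2\alpha_t)\E B_t+\alpha_ti_t\leq(1+\alpha_t)i_t/3\leq i_{t+1}/3.
\]
Now apply \eqref{eq:loss} and \eqref{eq:compare}. Under $Q^h$, Greedy has an empty reserve and gains nothing after time $h$. Its value $h/3$ and \eqref{eq:switch} give the second claim.
\end{proof}

Table~\ref{tab:values} summarises the example. The entry $3/8$ follows from Theorem~\ref{thm:cap} and \eqref{eq:prefix}.

\begin{table}[htbp]
\caption{Limits of $\E m_n/h$ under $Q^h$ as $h\to\infty$.}\label{tab:values}
\centering
\begin{tabular}{lccc}
\toprule
Horizon & Oracle & Greedy & Capped policy $\pi^{1/4}$\\
\midrule
$n=h$ & $1/3$ & $1/3$ & $1/4$\\
$n=h^2$ & $1/2$ & $1/3$ & $3/8$\\
\bottomrule
\end{tabular}
\end{table}

\section{Offline comparison under leaf symmetry}\label{sec:offline}

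The lower bound in Proposition~\ref{prop:greedy} uses only the attachment probabilities of the leaves. We now drop every assumption on the other vertices.

\begin{definition}[Leaf-symmetric laws]
For $\lambda\geq1$, the class $\cL_\lambda$ consists of the exogenous laws under which, given $\hist_t$, all leaves have a common attachment probability $\alpha_t\leq\lambda/t$. This probability may depend on the history. Put $c_\lambda=(1+\lambda)/(1+2\lambda)$.
\end{definition}

The class $\cL_1$ contains every law whose conditional parent probabilities are a nondecreasing function of the degree. In this section, constants may depend on $\lambda$.

\begin{theorem}[When Greedy is optimal]\label{thm:offline}
Let $\lambda\geq1$.
\begin{enumerate}
\item For every $P\in\cL_\lambda$, Greedy satisfies $\E_Pm_n\geq c_\lambda\E_P\nu_n-C\sqrt{\E_P\nu_n}$.
\item If $\lambda\leq1+\sqrt2$, there is a sequence of laws $P\in\cL_\lambda$, each with a known horizon, such that $\E_P\nu_n\to\infty$ and $\OPT(P)\leq(c_\lambda+o(1))\E_P\nu_n$.
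\item If $\lambda>1+\sqrt2$, a randomised horizon-free policy that knows only $\lambda$ has offline ratio strictly larger than $c_\lambda$ on $\cL_\lambda$.
\end{enumerate}
\end{theorem}

\subsection{The guarantee for Greedy}

\begin{proof}[Proof of part 1]
Put $Y_t=\Delta I_t$ and define
\[
 A_t=I_t-\lambda L_t,\qquad D_t=(1+2\lambda)B_t-\lambda I_t.
\]
By leaf symmetry, both $\eta_t=Y_t-\alpha_tL_t$ and $\zeta_t=\Delta B_t-Y_tK_t/L_t$ are martingale differences. Each sequence has total variance at most $\E I_n$.

The increment $\Delta A_t=(1+\lambda)Y_t-\lambda$ is at most one. Its conditional mean is at most $-\lambda A_t/t$, which is negative when $A_t>0$. Since $A_2<0$, summing from the last time at which $A$ was nonpositive gives
\begin{equation}\label{eq:A}
 A_t\leq1+(1+\lambda)Z(\eta).
\end{equation}
Greedy has $K_t=I_t-2B_t$, and substitution shows that
\[
 D_{t+1}=\Bigl(1-\frac{2Y_t}{L_t}\Bigr)D_t+\frac{Y_tA_t}{L_t}+(1+2\lambda)\zeta_t.
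\]
Here $L_t\geq2$, and the first factor vanishes at $t=2$. Iterate this recursion and separate the terms with $A_t<0$. Define
\[
 w_t=\prod_{j=t+1}^{n-1}\Bigl(1-\frac{2Y_j}{L_j}\Bigr),\qquad
 \Gamma=\sum_{t=2}^{n-1}w_tY_t\frac{\max\{0,-A_t\}}{L_t}\geq0.
\]
We have $\sum_t2w_tY_t/L_t\leq1$ and $m_n=c_\lambda I_n-D_n/(1+2\lambda)$. Lemma~\ref{lem:noise} and \eqref{eq:A} now give
\begin{equation}\label{eq:greedy-path}
 m_n\geq c_\lambda I_n+\frac{\Gamma}{1+2\lambda}-\Xi,\qquad \Xi=1+Z(\eta)+Z(\zeta).
\end{equation}
By \eqref{eq:compare}, $I_n\geq\nu_n$ and $\E\Xi\leq C\sqrt{\E\nu_n}$.
\end{proof}

\subsection{A matching bound up to the threshold}

\begin{proof}[Proof of part 2]
The classes increase with $\lambda$ and $c_\lambda$ is continuous, so we may assume $\lambda<1+\sqrt2$. With $\mu=1/\sqrt2$, we then have
\begin{equation}\label{eq:mu}
 \mu(\lambda-1)<1,\qquad \frac{\lambda}{1+\lambda+\mu}<c_\lambda.
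\end{equation}
Both follow by monotonicity, since they become equalities at $\lambda=1+\sqrt2$.

Call an internal vertex \emph{protected} if it has no leaf neighbour. Define a base process in which each leaf has probability $\alpha_t=\min\{\lambda/t,1/L_t\}$. The remaining probability is shared equally among the protected vertices. If there are none, it goes to the oldest internal vertex.

The conditional mean of $\Delta A_t$ is now $\min\{-\lambda A_t/t,1\}$, which points towards zero. Applying the argument for \eqref{eq:A} in both directions gives $\E\max_{u\leq t}|A_u|=O(\sqrt t)$. In particular, $L_t/t\to1/(1+\lambda)$ in probability. The number $F_t$ of protected vertices rises by at most one when a leaf is chosen. Otherwise it falls by one, unless it is already zero. Hence
\[
 F_t\leq\max_{u\leq t}\bigl\{(I_t-I_u)-(L_t-L_u)\bigr\}
 \leq\frac{\lambda-1}{\lambda+1}\,t+2\max_{u\leq t}|A_u|.
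\]
The conditional probability of choosing an internal vertex tends in probability to $1/(1+\lambda)$. By \eqref{eq:mu}, with probability $1-o(1)$ we have $\alpha_t=\lambda/t$ and every protected vertex has probability at least $\mu/t$.

Fix a policy, and let $R_t'$ count the protected vertices in its reserve. Another reserve vertex becomes protected only if its unique leaf neighbour is chosen. A protected vertex ceases to be protected when it is chosen. Therefore, uniformly over policies,
\[
 \E\Delta B_t=\frac\lambda t\E(m_t-B_t)+o(1),\qquad
 \E\Delta R_t'\leq\frac\lambda t\E(R_t-R_t')-\frac\mu t\E R_t'+o(1).
\]
For a process with $|X_t|\leq t$, write
\[
 \langle X\rangle=\frac1{\log h}\sum_{t=3}^h\frac{\E X_t}{t(t-1)}.
\]
Summation by parts gives $(\log h)^{-1}\sum_{t=3}^h\E\Delta X_t/t=\langle X\rangle+o(1)$ as $h\to\infty$. Dividing the two relations by $t$ and summing yields
\[
 \langle B\rangle=\frac{\lambda}{1+\lambda}\langle m\rangle+o(1),\qquad
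 \langle R'\rangle\leq\frac{\lambda}{1+\lambda+\mu}\langle R\rangle+o(1).
\]
With \eqref{eq:loss}, the first gives $\langle m\rangle=c_\lambda\langle I-R\rangle+o(1)$. By \eqref{eq:mu},
\begin{equation}\label{eq:average}
 \langle m+R'\rangle\leq c_\lambda\langle I\rangle+o(1).
\end{equation}

The hard law has horizon $n=2h$. Independently draw $\tau\in\{3,\dots,h\}$ with probabilities proportional to $1/(t(t-1))$, and run the base process until time $\tau$. Then give one child to each protected vertex, and attach all remaining arrivals to one fixed internal vertex. Given any history, the next parent distribution is a mixture of distributions that satisfy the leaf condition. The law thus belongs to $\cL_\lambda$.

At the end, every internal vertex has a leaf neighbour, so $\nu_n=I_\tau$. Its expectation is of order $\log h$, because $\langle I\rangle\to\lambda/(1+\lambda)$. Up to time $\tau$, any policy acts as it would on the base process, which is independent of $\tau$. Its final value is at most $m_\tau+R_\tau'+1$. The claim follows from \eqref{eq:average}.
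\end{proof}

\subsection{An improvement beyond the threshold}

\begin{proof}[Proof of part 3]
Put $r=1/\lambda$. The condition $\lambda>1+\sqrt2$ is equivalent to $1-r>c_\lambda$. Choose $\delta>0$ with $1-r-4\delta>c_\lambda$, so that $\delta<1/8$. Call a time $t$ \emph{leaf-rich} if $L_t>(r+2\delta)I_t$. The \emph{waiting policy} rejects the seed and accepts a feasible edge in step $t$ exactly when $t$ is leaf-rich. We run it with a small probability $b$, and otherwise run Greedy.

Fix a history, and let $G$ and $W$ be the final values of Greedy and the waiting policy. We may assume $I_n\geq4\lambda/\delta$, since the other histories affect only an additive constant.

Suppose first that some leaf-rich time $u$ satisfies $\delta I_n\leq I_u\leq(1-\delta)I_n$. At least $\delta^2I_n$ steps $t\geq u$ have $Y_t=1$ and $I_t\leq(1+\delta)I_u$. The leaf count never decreases, and $L_u\geq r\delta I_n\geq4$. Each of these steps therefore satisfies
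\[
 -\frac{A_t}{L_t}\geq\lambda-\frac{1+\delta}{r+2\delta}\geq\delta,\qquad
 w_t\geq\Bigl(1-\frac2{L_u}\Bigr)^{I_n}\geq e^{-4\lambda/\delta}.
\]
With $\gamma=\delta^3e^{-4\lambda/\delta}/(1+2\lambda)$, \eqref{eq:greedy-path} gives
\begin{equation}\label{eq:case1}
 (1-b)G+bW\geq(1-b)(c_\lambda+\gamma)\nu_n-\Xi.
\end{equation}

Suppose instead that there is no such time. Then some time is not leaf-rich, and we let $s$ be the last one. A maximum matching covers at least $2\nu_n-I_n$ leaves, whose neighbours are distinct internal vertices. At most $L_s+1$ of these leaves were born by time $s+1$. The others arrived in leaf-rich steps, so the waiting policy has matched their parents. For this policy,
\[
 I_n-R_n\geq2\nu_n-(1+r+2\delta)I_n-1.
\]
It accepts at most $\delta I_n+1$ edges in steps with $I_t<\delta I_n$. It accepts all its other edges in steps with $I_t>(1-\delta)I_n$, and at most $\delta I_n$ of their new endpoints later become internal. Hence $B_n\leq2\delta I_n+1$, and $W\geq2\nu_n-(1+r+4\delta)I_n-2$. If $b(1+r+4\delta)\leq(1-b)c_\lambda$, then \eqref{eq:greedy-path} and $I_n\geq\nu_n$ give
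\begin{equation}\label{eq:case2}
 (1-b)G+bW\geq\bigl[(1-b)c_\lambda+b(1-r-4\delta)\bigr]\nu_n-\Xi-2.
\end{equation}
For sufficiently small $b>0$, the coefficients of $\nu_n$ in \eqref{eq:case1} and \eqref{eq:case2} both exceed $c_\lambda$. Taking expectations completes the proof.
\end{proof}

\section{Discussion}

In the worst case, an exact affine forecast, including its horizon, is worth a factor of $4/3$. The whole factor can be attributed to the horizon: the capped policy reaches $3/4$ without the schedule, and knowledge of the schedule alone does not improve this ratio. Theorem~\ref{thm:cap} remains valid when the horizon is known and the schedule is not, but the optimal ratio in that setting is not determined here. The coefficient $13$ has not been optimised.

For the offline benchmark, the optimal ratio on $\cL_\lambda$ decreases from $2/3$ at $\lambda=1$ to $2-\sqrt2\approx0.586$ at $\lambda=1+\sqrt2$. For all larger $\lambda$ it lies between that value and the adversarial ratio $4/7\approx0.571$ of \citet{bosek}. Its exact value there remains open. Our hard laws distinguish internal vertices by their neighbours, so they also leave open the optimal offline ratio on the smaller class of affine laws.

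\end{document}
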